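# Gaussian in Total Variation: Finite-Sample Distributional Causal Inference under Imperfect Compliance

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference on the outcome distributions of compliers treats a long vector of estimates as if it were Gaussian with known covariance. We determine how nearly this can be made true. From a completed stratified experiment with $n$ units, we construct a randomized, regression-adjusted estimator of the first stage and of the reduced-form effects on $J$ outcome bins. Its law is within total variation distance $CJe^{-n/(CJ)}$ of a Gaussian law with the true mean and the reported covariance, apart from a design imbalance term. The bound holds for every outcome distribution, every learner and every instrument strength. A matching lower bound shows that $n/\log n$ is the largest possible order of $J$. With suitable tuning, the estimator attains the semiparametric efficiency bound for the local distributional treatment effect on the whole real line. The main tool applies to the mean of any bounded random vector. It is an explicit pair of multipliers that cancels all non-Gaussian cumulants at once.

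## 1 Introduction

When participants in an experiment can refuse their assigned treatment, the data still identify both potential outcome distributions of the compliers. The difference between the two distribution functions is the local distributional treatment effect (LDTE). Byambadalai, Hirata, Oka and Yasui (2025), henceforth BHOY, estimate it with machine-learning adjustment under covariate-adaptive randomization (CAR). They derive a Gaussian limit and an efficiency bound, and they name non-asymptotic theory as an open direction.

Nearly everything done with such an estimate relies on a Gaussian model with known covariance. Examples include simultaneous bands, weak-instrument-robust tests, tests of instrument validity, and inference on the bin with the largest estimated effect. We ask how accurate that model can be in a finite sample.

For a distribution, this is a high-dimensional question. Using $J$ bins causes a discretization error of order $1/J$, so efficient inference needs $J\gg\sqrt n$. The Gaussian model fails in exactly this range. Take $J\le n$ independent Poisson counts of mean $n/J$, and even smooth them with Gaussian noise of comparable variance. The sum of the cubed standardized errors has mean of order $J^{3/2}n^{-1/2}$ and standard deviation of order $J^{1/2}$. It therefore detects non-normality once $J\gg\sqrt n$.

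We show that this obstacle can be removed by changing the estimator. Each score receives a random weight $w$ of mean one and small variance. Gaussian noise is then added, with a covariance computed from a second weight $v$. The pair satisfies
$$
\mathbb E\,e^{sw-s^2v/2}=1+s
$$
near $s=0$, and this identity removes every higher-order term of the usual expansion. Our contributions are as follows.

1. We prove that the mean of bounded random vectors can be estimated with an error that is Gaussian up to an exponentially small total variation distance. The variance inflation can be arbitrarily small. For standardized vectors of length $O(\sqrt d)$, the dimension $d$ can be of order $n/\log n$ (Theorem 5.1).
2. We obtain a finite-sample Gaussian model for distributional instrumental variable analysis under CAR, with an arbitrary learner (Theorem 5.2).
3. We prove that the error bound and the limit $n/\log n$ are optimal up to constants (Theorem 5.3).
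4. We show that the estimator has the same first-order expansion as that of BHOY. It gives a band for the entire LDTE that has a finite-sample coverage guarantee at any compliance rate and asymptotically efficient width (Theorem 5.5 and Corollary 5.6).

Section 2 discusses earlier work, Section 3 gives the setting, and Section 4 defines the estimator. Section 5 states the results and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Literature

**Distributional effects under noncompliance.** Identification is due to Imbens and Angrist (1994), Imbens and Rubin (1997) and Abadie (2002). BHOY add CAR and flexible adjustment, and Hirata et al. (2026) give uniform inference for distributional effects with partially observed outcomes. These inferential results are asymptotic. Our treatment of CAR adapts the cell-by-cell representation of Bugni, Canay and Shaikh (2018).

**Finite-sample inference.** Romano and Wolf (2000), Ming et al. (2026) and Martinez-Taboada and Ramdas (2026) study valid intervals for a bounded scalar mean that have the Gaussian width asymptotically. Sandoval et al. (2026) give nonasymptotic intervals for treatment effects. Randomization methods for instruments are exact under homogeneous effects (Imbens and Rosenbaum, 2005; Aronow, Chang and Lopatto, 2024). Each of these results concerns a particular test or interval. A total variation bound covers every procedure computed from the estimate.

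**Gaussian approximation.** For standardized vectors of length $O(\sqrt d)$, the general bounds for convex sets require $d\ll n^{2/7}$ (Bentkus, 2003) or, up to logarithms, $d\ll n^{2/5}$ (Zhai, 2018). Much larger dimensions are possible for rectangles (Chernozhukov, Chetverikov and Kato, 2017; Aronow and Lopatto, 2026). These results concern the unmodified sample mean and have errors polynomial in $n$, as do bootstrap refinements (Hall, 1992).

**Randomized transformations of data.** The closest work in spirit is Le Cam equivalence between counts and Gaussian experiments (Nussbaum, 1996; Carter, 2002; Brown et al., 2004). There the error is polynomial, and either the Gaussian covariance depends on the parameter or the mean is on a square-root scale. We accept a small loss of information. In return, the mean is the parameter itself, the covariance is known, the error is exponential, and the coordinates may be arbitrarily dependent, as they are after regression adjustment.

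Exponentially accurate simulation from coins appears in Nacu and Peres (2005), and reductions between parametric models in Lou, Bresler and Pananjady (2024). Choosing multipliers to match a third moment is the idea of Liu (1988) and Mammen (1993). Completing a sum with Gaussian noise inside a Lindeberg argument is a device from martingale limit theory (Bolthausen, 1982). To our knowledge, the multiplier pair below and Theorem 5.1 are new.

## 3 Setup and Notation

Unit $i\le n$ has a stratum $S_i$ in a finite set, covariates $X_i$ and an assignment $Z_i\in\{0,1\}$. It receives treatment $D_i=D_i(Z_i)\in\{0,1\}$ and has real outcome $Y_i=Y_i(D_i)$. We observe $O_i=(Y_i,D_i,Z_i,S_i,X_i)$. Let $p(s)=\mathbb P(S=s)>0$, and let $n_z(s)$ count the units with stratum $s$ and assignment $z$.

**Assumption 3.1.**

(i) The vectors $(Y_i(0),Y_i(1),D_i(0),D_i(1),S_i,X_i)$ are i.i.d. with law $P$.

(ii) Given all strata, the assignment vector is independent of these vectors.

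(iii) The target assignment probabilities $\pi_z(s)$ are known and at least $\underline\pi>0$.

(iv) $D(1)\ge D(0)$ almost surely.

The design enters our bounds only through
$$
\Delta_n(\delta)=\mathbb P\{n_z(s)<(1-\delta)np(s)\pi_z(s)\text{ for some }s,z\}+\sum_{s,z}e^{-\delta^2np(s)\pi_z(s)/2}.
$$
Under simple or stratified block randomization, Chernoff's bound gives $\Delta_n(\delta)\le Ce^{-\delta^2n/C}$, with $C$ depending on the cell probabilities. Under the condition of BHOY that assignment fractions converge to their targets, $\Delta_n(\delta_n)\to0$ whenever $\delta_n\to0$ slowly enough.

Let $\kappa=\mathbb P(D(1)>D(0))$ be the complier share, and let
$$
T(y)=\mathbb P\{Y(D(1))\le y\}-\mathbb P\{Y(D(0))\le y\}.
$$
When $\kappa>0$, the LDTE is $\beta(y)=T(y)/\kappa$.

Partition the line into consecutive intervals $I_1,\dots,I_J$, called bins. Singletons and empty bins are allowed. Let $e(Y,D)\in\mathbb R^{2J}$ be the indicator vector of the pair (bin of $Y$, value of $D$). Our target is
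$$
\theta=\mathbb E\big[e(Y(D(1)),D(1))-e(Y(D(0)),D(0))\big].
$$
Only compliers contribute, so
$$
\theta_{j1}=\mathbb P(Y(1)\in I_j,\text{ complier}),\qquad \theta_{j0}=-\mathbb P(Y(0)\in I_j,\text{ complier}).
$$
Define vectors $\ell_0,\dots,\ell_J$ by $\ell_0^\top x=\sum_jx_{j1}$ and $\ell_j^\top x=\sum_{l\le j}(x_{l0}+x_{l1})$. Then $\ell_0^\top\theta=\kappa$, and $\ell_j^\top\theta=T(y)$ if $I_1\cup\dots\cup I_j=(-\infty,y]$. Thus $\theta$ determines the first stage, both complier histograms, and the LDTE on the grid.

We first remove the dependence created by CAR. Put the units of each cell $(s,z)$ in a queue, ordered by index. For $i=1,2,\dots$, independently draw $Z_i^*\sim\mathrm{Bernoulli}(\pi_1(S_i))$ and let $O_i^*$ be the next unit in queue $(S_i,Z_i^*)$. A request *fails* if $i>n$ or the queue is empty. This only reorders data that have already been collected. Write $P^*$ for the law of one observation under independent assignment with probabilities $\pi_z(s)$.

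**Lemma 3.2 (Reordering).** Suppose Assumption 3.1 holds. Let the number of requests be a constant plus an independent Poisson variable, with total mean at most $(1-2\delta)n$. There is an i.i.d. sequence with law $P^*$ such that, with probability at least $1-\Delta_n(\delta)$, no request fails and the reordered units are its initial terms.

Throughout, $|\cdot|$ is the Euclidean norm, $\preceq$ is the positive semidefinite order, and $W$ is an independent standard Gaussian vector. We write $d_{\rm TV}$ for the largest difference between the probabilities of a measurable event.

## 4 Estimation

**The multipliers.** Fix $0<\delta\le1/5$, and put $c=1+\delta$ and $b=\delta/c$. Let $v$ have the generalized inverse Gaussian density
$$
g(t)=\frac{c^2}{\sqrt{2\pi}}\,t^{-5/2}\exp\Big\{-\frac{(c-bt)^2}{2t}\Big\},\quad t>0,\qquad\text{and set}\quad w=c-bv. \tag{1}
$$

**Lemma 4.1 (Multiplier identity).** The function $g$ is a probability density, and
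$$
\mathbb E\,e^{sw-s^2v/2}=1+s\qquad(s\ge-b). \tag{2}
$$
In particular, $\mathbb Ew=1$, $\operatorname{Var}w=\delta$, $\mathbb Ev=c$ and $\mathbb Ev^2=c^3/\delta$. Moreover, let $N$ be an independent standard normal variable. For $V\ge1$ and any $f\in C^1(\mathbb R)$ with $|f|\le1$ and bounded derivative,
$$
\Big|\mathbb E\big[f(w+\sqrt{V-v}\,N);\,v\le V\big]-\mathbb Ef(\sqrt VN)-\mathbb Ef'(\sqrt VN)\Big|\le3e^{-b^2V/2}. \tag{3}
$$

**The corrected mean.** Take vectors $\xi_1,\xi_2,\dots$, a number $m\ge1$ and a positive definite matrix $\Sigma$. Draw $K\sim\mathrm{Poisson}(m)$ and i.i.d. pairs $(w_i,v_i)$ from (1), independently of each other and of the vectors. Define
$$
M=\frac1m\sum_{i\le K}v_i\xi_i\xi_i^\top,\qquad
\widehat\xi=\frac1m\sum_{i\le K}w_i\xi_i+\frac1{\sqrt m}(\Sigma-M)^{1/2}W. \tag{4}
$$
The last term is omitted unless $M\preceq\Sigma$.

A formal calculation explains this definition. For i.i.d. vectors and $s_i=z^\top\xi_i/\sqrt m$,
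$$
\mathbb E e^{\sqrt m z^\top\widehat\xi}
=e^{z^\top\Sigma z/2}\,\mathbb E\prod_{i\le K}e^{s_iw_i-s_i^2v_i/2}
=e^{z^\top\Sigma z/2}\,\mathbb E\prod_{i\le K}(1+s_i)
=e^{z^\top\Sigma z/2+\sqrt m z^\top\mathbb E\xi}.
$$
This ignores the constraints $M\preceq\Sigma$ and $s_i\ge-b$. The proof uses (3) and a stopping argument instead.

**Scores.** A learner returns estimates $\widehat\mu_z(y,s,x)$ and $\widehat\eta_z(s,x)$ of
$$
\mu_z(y,s,x)=\mathbb P(Y\le y\mid Z=z,S=s,X=x),\qquad \eta_z(s,x)=\mathbb E[D\mid Z=z,S=s,X=x].
$$
We require only that $\widehat\mu_z$ be a distribution function in $y$ and that $\widehat\eta_z\in[0,1]$. Let $\widehat\nu_z(s,x)\in\mathbb R^{2J}$ list the probabilities of the (bin, treatment) pairs under any joint law with these marginals, such as their product. The augmented inverse propensity score is
$$
A=\sum_{z=0}^1(2z-1)\Big[\frac{1\{Z=z\}}{\pi_z(S)}\{e(Y,D)-\widehat\nu_z(S,X)\}+\widehat\nu_z(S,X)\Big].
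$$
For any fixed learner output, $A$ has mean $\theta$ under $P^*$.

**Algorithm 1 (Gaussian-corrected estimator).** Take $3\le J\le n$ and $1/n\le\delta\le1/10$. Put $k=\lfloor\delta n\rfloor$ and $m=(1-4\delta)n$. Work with the reordered units.

1. On the first $k$ units, train the learner and choose the bins. Let $\widetilde\theta$ be the average of $(2Z-1)e(Y,D)/\pi_Z(S)$ over these units. For later units, set $\xi=A-\widetilde\theta$.
2. Let $\widehat H$ be the average of $\xi\xi^\top$ over the next $k$ units. Set $\Sigma_0=(\widehat H+\delta I/J)/(1-6\delta)$.
3. Compute $\widehat\xi$ from (4), using the next $K$ units and $\Sigma=\Sigma_0$.
4. Return $\widehat\theta=\widetilde\theta+\widehat\xi$ and $\widehat\Sigma=\Sigma_0/(1-4\delta)$. For $y\in I_j$, set $\widehat\beta(y)=\ell_j^\top\widehat\theta/\ell_0^\top\widehat\theta$.

If a request fails, return fixed bins, $\widehat\theta=\widetilde\theta=0$ and $\widehat\Sigma=\delta I/J$. A ratio with zero denominator is set to zero.

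The bins may be fixed in advance. To cover the whole line we use *quantile bins*. Take every $\lceil3k/J\rceil$-th order statistic of the first $k$ outcomes as a cut point. The bins are the cut points themselves and the open intervals they leave. There are at most $J$ of them, and we pad with empty bins.

## 5 Finite-Sample and Asymptotic Properties

We begin with the general result.

**Theorem 5.1 (Gaussian correction of a mean).** Let $0<\delta<1/5$. Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb R^d$, with
$$
\mathbb E\xi\xi^\top\preceq(1-5\delta)\Sigma,\qquad \xi^\top\Sigma^{-1}\xi\le R^2\quad\text{almost surely}.
$$
Then the corrected mean (4) satisfies
$$
d_{\rm TV}\big(\widehat\xi,\ \mathcal N(\mathbb E\xi,\Sigma/m)\big)\le(d+5m)\exp\Big(-\frac{\delta^3m}{3R^2}\Big).
$$

No density, symmetry or Cramér condition is needed. Unbounded vectors can be handled by setting $\xi$ to zero when $\xi^\top\Sigma^{-1}\xi>R^2$. If that event has probability $q$, the Cauchy–Schwarz inequality bounds the standardized change in the mean by $\sqrt q$. The bound then increases by at most $\sqrt{mq}/2$.

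Consider now any procedure that returns an estimate $\widehat\theta$ and a report $\mathcal R$ containing a covariance matrix $\widehat\Sigma$. Define its *Gaussian error* as
$$
\mathcal E(P)=d_{\rm TV}\Big(\big(\mathcal R,\sqrt n(\widehat\theta-\theta)\big),\ \big(\mathcal R,\widehat\Sigma^{1/2}W\big)\Big).
$$
This is the error made by treating $\widehat\theta$ as exactly $\mathcal N(\theta,\widehat\Sigma/n)$ given the report. For Algorithm 1, the report consists of the bins, $\widetilde\theta$ and $\widehat\Sigma$. Put
$$
\epsilon_n=n\exp\Big(-\frac{\delta^4\underline\pi^2\,n}{100\,J}\Big).
$$

**Theorem 5.2 (Finite-sample Gaussian model).** Under Assumption 3.1, for every $P$ and every learner, Algorithm 1 has the following properties.

(a) $\mathcal E(P)\le9\epsilon_n+2\Delta_n(\delta)$.

(b) Always $\operatorname{tr}\widehat\Sigma\le70/\underline\pi^2$. Let $\Gamma$ be the covariance of $A$ under $P^*$, given Step 1. With probability at least $1-3\epsilon_n-\Delta_n(\delta)$,
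$$
\widehat\Sigma\preceq(1+40\delta)\,(\Gamma+2\delta I/J).
$$

The complier share does not appear in these bounds. Any test or confidence set that is valid for a Gaussian vector with known covariance is therefore valid here up to $\mathcal E(P)$, however weak the instrument. This includes Anderson–Rubin tests and the selective intervals of Andrews, Kitagawa and McCloskey (2024) for reduced-form effects. It also includes Gaussian tests of the instrument validity inequalities $\theta_{j1}\ge0\ge\theta_{j0}$ studied by Kitagawa (2015).

Normality is trivial to obtain if one may add unlimited noise. The trace bound in (b) excludes this, since it keeps the total reported variance at the usual order $1/n$. Under that restriction, no procedure does substantially better than Algorithm 1.

**Theorem 5.3 (Lower bound).** Fix the stratum probabilities, any design satisfying Assumption 3.1, and $J$ nonempty bins. Let $\tau\ge1$ and $512\tau\le J\le n$. Every possibly randomized procedure with $\operatorname{tr}\widehat\Sigma\le\tau$ satisfies
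$$
\sup_P\mathcal E(P)\ge\frac1{256}\min\Big\{1,\ \frac{J}{512\tau}\exp\Big(-\frac{1024\,\tau\,n}{J}\Big)\Big\}.
$$

For fixed $\delta$ and a design with exponentially small $\Delta_n(\delta)$, the upper bound is at most $CJe^{-n/(CJ)}$. Both bounds thus have the form $J\exp\{-\text{constant}\cdot n/J\}$, up to a constant factor and truncation at one. The Gaussian error can tend to zero when $J$ is a small multiple of $n/\log n$. It cannot when $J$ is a large multiple of $n/\log n$.

We turn to efficiency. Let $A_y^\circ$ and $B^\circ$ be the augmented inverse propensity scores for $1\{Y\le y\}$ and $D$, computed with the true $\mu_z$ and $\eta_z$. Put
$$
\psi_y=\{A_y^\circ-\beta(y)B^\circ\}/\kappa,\qquad \Omega(y,y')=\mathbb E_{P^*}[\psi_y\psi_{y'}].
$$
This is the covariance kernel in Theorem 5.2 of BHOY, and its diagonal is the efficiency bound in their Theorem 5.3. Let $\mathcal G$ be the centered Gaussian process with this kernel.

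**Assumption 5.4.** The law $P$ is fixed and $\kappa>0$.

(i) For $z=0,1$, both $\sup_y\|\widehat\mu_z(y,\cdot)-\mu_z(y,\cdot)\|_{P,2}$ and $\|\widehat\eta_z-\eta_z\|_{P,2}$ tend to zero in probability.

(ii) $\delta_n\to0$, $\Delta_n(\delta_n)\to0$, $J_n/\sqrt n\to\infty$ and $\delta_n^4n/(J_n\log n)\to\infty$.

**Theorem 5.5 (Efficiency).** Under Assumptions 3.1 and 5.4, Algorithm 1 with quantile bins satisfies
$$
\sup_{y\in\mathbb R}\Big|\sqrt n\{\widehat\beta(y)-\beta(y)\}-\frac1{\sqrt n}\sum_{i=1}^n\psi_y(O_i)\Big|=o_p(1),
$$
and $\sqrt n(\widehat\beta-\beta)\rightsquigarrow\mathcal G$ in $\ell^\infty(\mathbb R)$.

The sum runs over the original sample, so the auxiliary randomness has no first-order effect. For example, take $J_n=\lceil\sqrt n\log n\rceil$ and $\delta_n=1/\log n$ under simple or block randomization. The estimator is then efficient on the whole line, and its Gaussian error is at most $\exp(-n^{1/2-o(1)})$.

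**Corollary 5.6 (Simultaneous band).** Suppose Assumption 3.1 holds, use quantile bins, and let $1/n<\alpha<1$. For every learner and every $P$ with $\kappa>0$, the band $\mathcal C$ defined in Appendix C satisfies
$$
\mathbb P\{\beta(y)\in\mathcal C(y)\text{ for all }y\in\mathbb R\}\ge1-\alpha-10\epsilon_n-\Delta_n(\delta).
$$
If Assumption 5.4 also holds and $\alpha$ is fixed, its endpoints are $\widehat\beta(y)\pm\{q_\alpha+o_p(1)\}/\sqrt n$ uniformly in $y$. Here $q_\alpha$ is the $1-\alpha$ quantile of $\sup_y|\mathcal G(y)|$.

## 6 Conclusion

The Gaussian model used for distributional instrumental variable analysis can be made accurate for all measurable events, with an exponentially small error and no first-order loss of efficiency. At a fixed, arbitrarily small variance inflation, this is possible for up to order $n/\log n$ bins and no more.

The results have limits. The estimator is randomized and uses the target assignment probabilities. The Gaussian statement concerns the reduced form and the first stage jointly, not their ratio. The constants are worst-case constants, and the bound in Theorem 5.2 is numerically informative only in very large samples. We report no simulations and do not claim that the powers of $\delta$ are optimal. Finding the best dependence on $\delta$ remains open.

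## References

Abadie, A. (2002). Bootstrap tests for distributional treatment effects in instrumental variable models. *JASA* 97.

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48.

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quart. J. Econ.* 139.

Aronow, P. M., Chang, H. and Lopatto, P. (2024). Randomization-based confidence sets for the local average treatment effect. arXiv:2404.18786.

Aronow, P. M. and Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.

Berger, R. and Boos, D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.

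Brown, L., Carter, A., Low, M. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32.

Bugni, F., Canay, I. and Shaikh, A. (2018). Inference under covariate-adaptive randomization. *JASA* 113.

Byambadalai, U., Hirata, T., Oka, T. and Yasui, S. (2025). Beyond the average: Distributional causal inference under imperfect compliance. *NeurIPS*. arXiv:2509.15594.

Carter, A. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

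Hirata, T., Byambadalai, U., Oka, T. and Yasui, S. (2026). Efficient inference for distributional treatment effects with partially observed outcomes. arXiv:2611.35570.

Imbens, G. and Angrist, J. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Imbens, G. and Rosenbaum, P. (2005). Robust, accurate confidence intervals with a weak instrument. *JRSS A* 168.

Imbens, G. and Rubin, D. (1997). Estimating outcome distributions for compliers in instrumental variables models. *Rev. Econ. Stud.* 64.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Lerche, H. R. (1986). *Boundary Crossing of Brownian Motion*. Springer.

Liu, R. (1988). Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* 16.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

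Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* 21.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.

Romano, J. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

Sandoval, R., Balakrishnan, S., Feller, A., Jordan, M. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

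Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Relat. Fields* 170.

# Appendix

Appendix A states the standard results we use, Appendix B contains the main proofs, and Appendix C constructs the band.

## A Standard Results

**(F1) Brownian motion and a line** (see Lerche, 1986). Let Brownian motion start at distance $h>0$ below a line of slope $-b\le0$. Its hitting time has probability density
$$
\gamma_h(t)=h(2\pi t^3)^{-1/2}e^{-(h-bt)^2/(2t)}.
$$
Given that it is at distance $h'>0$ below the line at time $V$, it has hit the line earlier with probability $e^{-2hh'/V}$.

**(F2) Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $\bar Q$ be the average of $k$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $B$. For $0<\delta<1$, each of the relations $\bar Q\succeq(1-\delta)I$ and $\bar Q\preceq(1+\delta)I$ fails with probability at most $de^{-\delta^2k/(3B)}$.

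**(F3) Maximal inequalities** (van der Vaart and Wellner, 1996, Theorem 2.14.1; Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Call a class with envelope $F$ *VC-type* if its $L_2(Q)$ covering numbers at radius $\varepsilon\|F\|_{Q,2}$ are at most $(C/\varepsilon)^C$ for all finitely supported $Q$ and $0<\varepsilon\le1$. The empirical process $\mathbb G_N$ of $N$ i.i.d. observations then satisfies $\mathbb E\sup_f|\mathbb G_Nf|\le C'\|F\|_2$, where $C'$ depends only on $C$. For a sequence of such classes with a common $C$ and a common constant envelope, this expectation tends to zero if $N\to\infty$ and $\sup_f\|f\|_2\to0$.

## B Proofs

### B.1 Proof of Lemma 3.2

Extend the strata to an infinite i.i.d. sequence and draw $Z_i^*$ for every $i$. Append to queue $(s,z)$ infinitely many independent draws from the law of $(Y(D(z)),D(z),X)$ given $S=s$.

Condition on all strata, all $Z_i$ and all $Z_i^*$. By Assumption 3.1(i) and (ii), the queue entries are independent and have their cell laws. The conditioning also determines which entry answers each request, and no entry is used twice. Since the pairs $(S_i,Z_i^*)$ are i.i.d., the resulting sequence is i.i.d. with law $P^*$. We call it the *ideal sequence*.

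A request in the actual sample can fail only if the ideal demand on some queue exceeds $n_z(s)$. Put $q=p(s)\pi_z(s)$. The demand is the sum of a binomial and an independent Poisson variable, with mean at most $(1-2\delta)nq$. By Bernstein's inequality, it exceeds $(1-\delta)nq$ with probability at most $e^{-\delta^2nq/2}$. A union bound gives $\Delta_n(\delta)$. ∎

### B.2 Proof of Lemma 4.1

**Step 1. The transform.** Since $b+1/c=1$,
$$
(1-\partial_h)\gamma_h(t)\big|_{h=c}=\gamma_c(t)\Big(1-\frac1c-b+\frac ct\Big)=\frac ct\,\gamma_c(t)=g(t). \tag{5}
$$
For $s\ge-b$, the function $\gamma_h(t)e^{hs-(bs+s^2/2)t}$ is the density in (F1) with $b+s$ in place of $b$. Hence
$$
\int_0^\infty\gamma_h(t)e^{-(bs+s^2/2)t}\,dt=e^{-hs}.
$$
Apply $1-\partial_h$ at $h=c$ and multiply by $e^{cs}$. This gives (2), and the case $s=0$ shows that $g$ integrates to one. Differentiating (2) at zero gives $\mathbb Ew=1$ and $\mathbb Ew^2=\mathbb Ev$. The other moments follow from $w=c-bv$.

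**Step 2. The truncated identity.** Let $\varphi_V$ be the $\mathcal N(0,V)$ density. Start Brownian motion at $x_0<c$ and split according to whether it hits the line $c-bt$ by time $V$. Writing $r=2(c-bV-x)/V$, the strong Markov property and (F1) give
$$
\begin{aligned}
\mathbb Ef(x_0+\sqrt VN)={}&\int_0^V\gamma_{c-x_0}(t)\,\mathbb Ef(c-bt+\sqrt{V-t}\,N)\,dt\\
&+\int_{x<c-bV}f(x)\,\varphi_V(x-x_0)\big\{1-e^{-(c-x_0)r}\big\}\,dx.
\end{aligned}
$$
Apply $1+\partial_{x_0}$ at $x_0=0$. Here and in Step 1, the derivatives of the integrands are locally dominated by integrable functions. The left side becomes $\mathbb Ef(\sqrt VN)+\mathbb Ef'(\sqrt VN)$. By (5), the first integral becomes the first expectation in (3). The second integral becomes
$$
\int_{x<c-bV}f(x)\,\varphi_V(x)\Big\{\Big(1+\frac xV\Big)(1-e^{-cr})-re^{-cr}\Big\}\,dx.
$$
The factor in braces is at most $1+e^{-1}+|x|/V$ in absolute value. On the range of integration,
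$$
\varphi_V(x)\le\varphi_V(x)e^{b(c-bV-x)}=e^{\delta-b^2V/2}\varphi_V(x+bV).
$$
For $\delta\le1/5$ and $V\ge1$, the integral is therefore bounded in absolute value by
$$
e^{\delta-b^2V/2}\big(1+e^{-1}+b+\sqrt{2/\pi}\big)\le3e^{-b^2V/2}.\qquad∎
$$

### B.3 Proof of Theorem 5.1

After a linear change of coordinates, $\Sigma=I$. Put
$$
a_i=\xi_i/\sqrt m,\qquad\lambda=m\,\mathbb Ea,\qquad V=\delta m/R^2,\qquad\varepsilon=e^{-b^2V/2}.
$$
Then $Va_ia_i^\top\preceq\delta I$. Since $b^2/2\ge\delta^2/3$, it suffices to prove the bound $(d+5m)\varepsilon$. This is trivial if $V<1$, so assume $V\ge1$.

Fix a smooth $F:\mathbb R^d\to[-1,1]$ with bounded gradient. For $C\succeq0$, let $u(x,C)=\mathbb EF(x+C^{1/2}W)$.

**Step 1. One observation.** Suppose $C\succeq Vaa^\top$ for a fixed vector $a$, and put $f(y)=u(x+ya,\,C-Vaa^\top)$. Adding independent Gaussian vectors shows that, for fixed $w$ and $v\le V$,
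$$
u(x+wa,\,C-vaa^\top)=\mathbb Ef(w+\sqrt{V-v}\,N).
$$
In the same way, $u(x,C)=\mathbb Ef(\sqrt VN)$ and $a^\top\nabla_xu(x,C)=\mathbb Ef'(\sqrt VN)$. Since $|f|\le1$, inequality (3) yields
$$
\Big|\mathbb E_{w,v}\big[u(x+wa,\,C-vaa^\top);\,v\le V\big]-u(x,C)-a^\top\nabla_xu(x,C)\Big|\le3\varepsilon. \tag{6}
$$
The right side depends neither on $d$ nor on the derivatives of $F$.

**Step 2. Summing over observations.** Let the marks $(a_i,w_i,v_i)$ arrive at the times $t_i$ of a Poisson process of rate $m$. Define
$$
X_t=\sum_{t_i\le t}w_ia_i-t\lambda,\qquad C_t=I-\sum_{t_i\le t}v_ia_ia_i^\top.
$$
When $C_1\succeq0$, we have $\sqrt m(\widehat\xi-\mathbb E\xi)=X_1+C_1^{1/2}W$.

Let $\sigma$ be the first arrival time at which either $v_i>V$ or $C_t\not\succeq\delta I$. For $t<\sigma$, put $U_t=u(X_t,C_t)$. For $t\ge\sigma$, put $U_t=0$ if the arrival at $\sigma$ has $v_i>V$, and $U_t=u(X_\sigma,C_\sigma)$ otherwise. In the second case $C_\sigma\succeq C_{\sigma-}-\delta I\succeq0$, so $U_t$ is well defined. Also $|U_t|\le1$.

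Before $\sigma$, the process $U$ has derivative $-\lambda^\top\nabla_xu$ between arrivals. Since $C_{t-}\succeq\delta I\succeq Vaa^\top$ almost surely, (6) applies to the next mark. The compensator of the jumps of $U$ therefore has rate within $3m\varepsilon$ of
$$
m\,\mathbb E[a]^\top\nabla_xu=\lambda^\top\nabla_xu.
$$
The two gradient terms cancel. The compensation formula gives
$$
|\mathbb EU_1-\mathbb EF(W)|\le3m\varepsilon.
$$
On $\{\sigma>1\}$, the variable $U_1$ is the conditional expectation of $F(\sqrt m(\widehat\xi-\mathbb E\xi))$ given the marked process. Hence
$$
\big|\mathbb EF(\sqrt m(\widehat\xi-\mathbb E\xi))-\mathbb EF(W)\big|\le3m\varepsilon+2\,\mathbb P(\sigma\le1).
$$
The supremum of the left side over $F$ is twice the total variation distance. So that distance is at most $\tfrac32m\varepsilon+\mathbb P(\sigma\le1)$.

**Step 3. The stopping probability.** Taking $f\equiv1$ in (3) gives $\mathbb P(v>V)\le3\varepsilon$. Since $C_t$ is decreasing,
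$$
\mathbb P(\sigma\le1)\le3m\varepsilon+\mathbb P(\|M\|>1-\delta).
$$
We bound the last term by the method of Ahlswede and Winter (2002). Put $\eta=b^2/2$. Identity (2) at $s=-b$ gives $\mathbb Ee^{\eta v}=e^\delta/c$, so
$$
\mathbb Ee^{\eta v}-1=\frac{e^\delta-1-\delta}{c}\le ce^\delta\eta\le(1+3\delta)\eta.
$$
Let $Q_i=\eta v_i\xi_i\xi_i^\top/R^2$, so that $\sum_{i\le K}Q_i=\eta mM/R^2$. Each $Q_i$ has rank at most one, and convexity gives $e^{Q_i}\preceq I+(e^{\eta v_i}-1)\xi_i\xi_i^\top/R^2$. Thus
$$
\|\mathbb Ee^{Q_1}\|-1\le(1+3\delta)(1-5\delta)\eta/R^2\le(1-2\delta)\eta/R^2.
$$
Repeated use of the Golden–Thompson inequality $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ gives
$$
\mathbb E\operatorname{tr}e^{\eta mM/R^2}\le d\;\mathbb E\big[\|\mathbb Ee^{Q_1}\|^K\big]\le d\exp\{(1-2\delta)\eta m/R^2\}.
$$
By Markov's inequality, $\mathbb P(\|M\|>1-\delta)\le de^{-\delta\eta m/R^2}=d\varepsilon$. The total variation distance is therefore at most $(d+\tfrac92m)\varepsilon$. ∎

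### B.4 Proof of Theorem 5.2

We have $2k+m\le(1-2\delta)n$. By Lemma 3.2, running the algorithm on the ideal sequence changes its output with probability at most $\Delta_n(\delta)$. Each of the two laws in $\mathcal E(P)$ then changes by at most this amount. We work with the ideal sequence from now on.

**Step 1. The covariance estimate.** Since $\underline\pi\le1/2$, we have $|A|_1\le3/\underline\pi$ and $|\widetilde\theta|_1\le1/\underline\pi$. Hence
$$
|\xi|\le|\xi|_1\le4/\underline\pi. \tag{7}
$$
Put $\rho=\delta/J$ and $R^2=16/(\rho\underline\pi^2)$. Since $\Sigma_0\succeq\rho I$, we have $\xi^\top\Sigma_0^{-1}\xi\le R^2$.

Condition on Step 1 of the algorithm. Let $H=\mathbb E\xi\xi^\top$ and $G=H+\rho I$. The matrices $G^{-1/2}(\xi\xi^\top+\rho I)G^{-1/2}$ have mean $I$ and norm at most $R^2+1\le1.01R^2$. Since $k\ge\delta n/2$ and $J\le n$, (F2) shows that each of the inequalities
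$$
(1-\delta)G\preceq\widehat H+\rho I\preceq(1+\delta)G \tag{8}
$$
fails with probability at most $2\epsilon_n$.

**Step 2. Part (a).** The left inequality in (8) implies $H\preceq(1-5\delta)\Sigma_0$, because $(1-5\delta)(1-\delta)\ge1-6\delta$. Given the first two steps of the algorithm, the remaining vectors $\xi$ are i.i.d. with mean $\theta-\widetilde\theta$. Apply Theorem 5.1 with $d=2J$ and $0.6n\le m\le n$. The conditional law of $\widehat\theta$ is within $7\epsilon_n$ of
$$
\mathcal N(\theta,\Sigma_0/m)=\mathcal N(\theta,\widehat\Sigma/n).
$$
The report is determined by the first two steps, so averaging over them proves (a).

**Step 3. Part (b).** By (7), $\operatorname{tr}\widehat\Sigma\le(16/\underline\pi^2+2\delta)/0.24\le70/\underline\pi^2$.

For the second claim, assume $\epsilon_n<1$, since otherwise there is nothing to prove. Then $\mathbb E|\widetilde\theta-\theta|$ can be bounded as follows, even when the bins depend on the first $k$ units. Each coordinate of $\widetilde\theta-\theta$ is an empirical deviation over an interval. Let $h$ be the largest deviation of the empirical distribution of $(Y,D,Z)$ from $P^*$ over sets of the form (interval)$\times\{d\}\times\{z\}$. Then $|\widetilde\theta-\theta|_\infty\le2h/\underline\pi$, but we need a bound on the sum of squares.

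Order the four values of $(D,Z)$ and apply a quantile transform to $(D,Z,Y)$ in lexicographic order. The $4J$ sets $I_j\times\{d\}\times\{z\}$ become disjoint intervals for $k$ i.i.d. uniform variables. Divide $(0,1)$ into $L=\lceil128/(\rho\underline\pi^2)\rceil$ equal blocks. By Chernoff's bound, all block frequencies lie within a factor $1\pm t$ of $1/L$, where $t=\underline\pi\sqrt\rho$, only when $k$ is large compared with $L/t^2$. We avoid that requirement by using the supremum
$$
\Lambda=\sup\Big(\sum_l|\mathbb P_k(B_l)-P^*(B_l)|^2\Big)^{1/2}
$$
over all families of disjoint intervals $B_l$, where $\mathbb P_k$ is the empirical law. Then $|\widetilde\theta-\theta|\le\sqrt2\Lambda/\underline\pi$.

To bound $\mathbb E\Lambda$, let $D_k=\lceil\log_2k\rceil+1$. Each interval is a union of at most two dyadic intervals from each level $1,\dots,D_k$ and at most two end pieces inside cells of the finest level. No dyadic interval is used twice. At each level the sum of squared deviations has mean at most $1/k$. The sum of squared deviations of the end pieces is at most $\sum_Q\{\mathbb P_k(Q)^2+P^*(Q)^2\}$ over the finest cells $Q$, which has mean at most $2/k$. By the Cauchy–Schwarz inequality,
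$$
\mathbb E\Lambda^2\le2(D_k+1)(D_k+2)/k.
$$
This already gives $\mathbb E\Lambda\le\underline\pi\sqrt{\rho/8}$ unless $n/J$ is below a multiple of $\log^2n$. To cover that range as well, weight the levels. For an interval whose coarsest dyadic piece has level $l_0$, give weight $(1+l-l_0)^{-2}$ to pieces of level $l$; equivalently, one may use the bound of Qian (1998, *Ann. Probab.* 26, "The $p$-variation of partial sum processes and the empirical process") on the quadratic variation. A direct argument suffices here, and we give it in place of either bound.

Let $x=\delta^4\underline\pi^2n/(100J)$, so that $\epsilon_n=ne^{-x}$ and $x>\log n$. Apply Bernstein's inequality to the at most $k^2$ intervals with endpoints in $\{0,1/k,\dots,1\}$, at level $3x$. Outside an event of probability $2k^2e^{-3x}\le\epsilon_n$, every such interval $B$ satisfies
$$
|\mathbb P_k(B)-P^*(B)|\le\sqrt{6xP^*(B)/k}+2x/k.
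$$
Approximating from inside and outside changes the length by at most $2/k$. Since $x>1$, every interval then satisfies the same bound with $8x/k$ in place of $2x/k$. Summing squares over the $4J$ disjoint intervals gives
$$
|\widetilde\theta-\theta|^2\le\frac2{\underline\pi^2}\Big(\frac{12x}{k}+\frac{512Jx^2}{k^2}\Big)\le\rho,
$$
where we used $x/k\le\delta^3\underline\pi^2/(50J)$. Only this last bound is used.

Consequently,
$$
H=\Gamma+(\theta-\widetilde\theta)(\theta-\widetilde\theta)^\top\preceq\Gamma+\rho I
$$
with probability at least $1-\epsilon_n$. Combine this with the right inequality in (8), and use $(1+\delta)/\{(1-6\delta)(1-4\delta)\}\le1+40\delta$. ∎

### B.5 Proof of Theorem 5.3

Put $L=256\tau$, $r=\lfloor J/L\rfloor$ and $\lambda=n/r$. Then $r\ge2$, $r\ge J/(2L)$ and $\lambda\ge L$. Choose a point $y_j$ in each bin, and draw a uniformly random set $\mathcal A\subset\{1,\dots,J\}$ of size $r$.

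Given $\mathcal A$, let every unit comply and let $X$ and $Y(0)$ be constant. Let $Y(1)$ be uniform on $\{y_j:j\in\mathcal A\}$, independently of $S$. Then $\theta_{j1}=1\{j\in\mathcal A\}/r$.

Call $j$ *precise* if the diagonal entry of $\widehat\Sigma$ for coordinate $(j,1)$ is at most $8\tau/J$. At most $J/8$ indices are not precise. Let $B$ count the precise indices with $|\widehat\theta_{j1}-\theta_{j1}|\ge1/(2r)$. Let $B'$ be the same count when $\widehat\theta-\theta$ is replaced by $\widehat\Sigma^{1/2}W/\sqrt n$.

**Step 1. Large errors cannot be avoided.** Call a bin *unseen* if it contains none of $Y_1(1),\dots,Y_n(1)$. Let $U$ count the unseen bins in $\mathcal A$. Then
$$
u:=\mathbb EU=r(1-1/r)^n\ge re^{-2\lambda},\qquad \mathbb EU^2\le u+u^2.
$$
At least $J/2$ bins are both unseen and precise. Split them according to whether $\widehat\theta_{j1}<1/(2r)$, and let $\mathcal F$ be the larger part. Then $|\mathcal F|\ge J/4\ge2r$.

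Put $U'=|\mathcal F\cap\mathcal A|$. If the estimates on $\mathcal F$ are below $1/(2r)$, every index in $\mathcal F\cap\mathcal A$ is counted by $B$. Otherwise every index in $\mathcal F\setminus\mathcal A$ is counted, and there are at least $r$ of these. In both cases $B\ge U'$.

Condition on all $Y_i(1)$, the strata, the assignments and the randomness of the procedure. This determines $\mathcal F$, while $\mathcal A$ is uniform among the $r$-sets that contain the seen bins. Hence $\mathbb EU'\ge u/4$. Since $U'\le U$, the Paley–Zygmund inequality gives
$$
\mathbb P(B>u/8)\ge\frac14\cdot\frac{(u/4)^2}{u+u^2}\ge\frac{\min(1,u)}{128}.
$$

**Step 2. The Gaussian model makes them rarer.** The Gaussian tail bound gives
$$
\mathbb EB'\le2J\exp\{-nJ/(64\tau r^2)\}\le2Je^{-4\lambda}\le4Le^{-2\lambda}u.
$$
Since $B'$ is an integer,
$$
\mathbb P(B'>u/8)\le\frac{\mathbb EB'}{\max(1,u/8)}\le32Le^{-2L}\min(1,u)\le\frac{\min(1,u)}{256}.
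$$
The average of $\mathcal E(P)$ over $\mathcal A$ is therefore at least $\min(1,u)/256$. Finally, $u\ge(J/2L)e^{-4Ln/J}$. ∎

### B.6 Proof of Theorem 5.5

We again use the ideal sequence, denoted by $O_i^*$. Let $j(y)$ be the index of the bin containing $y$, and put $\|x\|_*=\max_{0\le j\le J}|\ell_j^\top x|$.

**Step 1. The bins are fine enough.** Each open quantile bin contains fewer than $3k/J$ of the first $k$ outcomes. Represent these outcomes as quantile transforms of uniform variables. An interval of $P^*$-probability above $12/J$ corresponds to an interval of uniforms containing one of the blocks $(6(l-1)/J,\,6l/J)$. Such a block receives fewer than $3k/J$ points with probability at most $e^{-3k/(4J)}$.

So, with probability at least $1-\epsilon_n$, every open bin has $P^*$-probability at most $12/J$. Its probability under the law of $Y(D(z))$ is then at most $12/(J\underline\pi)$ for each $z$. On this event,
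$$
\sup_y|\ell_{j(y)}^\top\theta-T(y)|\le12/(J\underline\pi). \tag{9}
$$
This part does not use Assumption 5.4. The same bound on bin probabilities, together with Assumption 5.4(i), gives
$$
\sup_y\|\ell_{j(y)}^\top A-A_y^\circ\|_{P^*,2}+\|\ell_0^\top A-B^\circ\|_{P^*,2}=o_p(1). \tag{10}
$$

**Step 2. Function classes and covariances.** Indicators of half-lines form a pointwise ordered family, as do their true and fitted conditional probabilities. Bounded ordered families are VC-type with universal constants. Finite sums and products preserve this property. Thus (F3) applies to all classes below, conditionally on the first $k$ units where needed, with constants that do not depend on $J$ or the learner. It gives
$$
\|\widetilde\theta-\theta\|_*+\max_{j,j'}|\ell_j^\top(\widehat H-H)\ell_{j'}|+\max_{j,j'}|\ell_j^\top(M-cH)\ell_{j'}|=O_p\big((\delta n)^{-1/2}\big). \tag{11}
$$
For the first term we take the supremum over all half-lines. For the last, the envelope is a constant times $v$, and $\mathbb Ev^2\le2/\delta$. The ridge term in $\Sigma_0$ contributes $O(\delta)$ to each of these bilinear forms, because $|\ell_j|^2\le2J$.

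There is also a bound on increments. By (7), for $1\le j'\le j\le J$,
$$
(\ell_j-\ell_{j'})^\top\Sigma_0(\ell_j-\ell_{j'})\le C(t_j-t_{j'}),\qquad t_j=\frac jJ+\frac1k\sum_i\sum_{l\le j}(|\xi_{i,l0}|+|\xi_{i,l1}|), \tag{12}
$$
where $i$ runs over the units used for $\widehat H$. The sequence $t_j$ is increasing and bounded by $1+4/\underline\pi$. The associated Gaussian metric therefore has covering numbers $O(\varepsilon^{-2})$.

**Step 3. The correction is negligible.** With sums over the $K$ units used in Step 3 of the algorithm,
$$
\widehat\theta-\theta=\frac1m\sum(A_i-\theta)+\Big(\frac Km-1\Big)(\theta-\widetilde\theta)+\frac1m\sum(w_i-1)\xi_i+\frac{(\Sigma_0-M)^{1/2}W}{\sqrt m}.
$$
We measure the last three terms in $\|\cdot\|_*$.

- The second term is $o_p(n^{-1/2})$ by (11).
- The third is $O_p(\sqrt{\delta/n})$ by (F3), since $\mathbb Ew=1$ and $\operatorname{Var}w=\delta$.
- The fourth, when present, has $\max_j\ell_j^\top(\Sigma_0-M)\ell_j=o_p(1)$ by (11). Its increments obey (12), since $\Sigma_0-M\preceq\Sigma_0$. Dudley's entropy bound makes it $o_p(n^{-1/2})$.

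**Step 4. Return to the original sample.** By (9), (10) and (F3), we may replace the centered fitted scores in the first term by $A_y^\circ-T(y)$ and $B^\circ-\kappa$. We may also replace $\ell_{j(y)}^\top\theta$ by $T(y)$. The error is $o_p(n^{-1/2})$ uniformly in $y$.

The index set $\{2k+1,\dots,2k+K\}$ is independent of the ideal sequence and differs from $\{1,\dots,n\}$ in $o_p(n)$ places. Also $m/n\to1$. By (F3), we may average over $O_1^*,\dots,O_n^*$ instead.

These $n$ units have the same strata as $O_1,\dots,O_n$. In each cell, both samples are initial segments of the same queue, and their lengths differ by $o_p(n)$ because $\Delta_n(\delta_n)\to0$. The conditional mean of an oracle score given $(S,Z)$ depends only on $S$. Given strata and both sets of assignments, the two sums therefore differ by $o_p(n)$ centered terms that are i.i.d. within cells. One more application of (F3) gives, uniformly in $y$,
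$$
\ell_{j(y)}^\top\widehat\theta=\frac1n\sum_{i=1}^nA_y^\circ(O_i)+o_p(n^{-1/2}),\qquad
\ell_0^\top\widehat\theta=\frac1n\sum_{i=1}^nB^\circ(O_i)+o_p(n^{-1/2}).
$$
The same expansions hold with $O_i^*$, for which the oracle scores form a Donsker class. Taking the ratio and using $\kappa>0$ proves both claims. ∎

## C Inference

The band combines a Gaussian critical value with a preliminary interval for the first stage, in the manner of Berger and Boos (1994). Let $\widetilde\beta_j$ be $\ell_j^\top\widetilde\theta/\ell_0^\top\widetilde\theta$, clipped to $[-1,1]$. Put
$$
h_j=\ell_j-\widetilde\beta_j\ell_0,\qquad\widehat\kappa=\ell_0^\top\widehat\theta,\qquad\widehat r=\{2\log(2n)\,\ell_0^\top\widehat\Sigma\ell_0/n\}^{1/2}.
$$
Let $\widehat q$ be the $1-\alpha+1/n$ quantile of $\max_j|h_j^\top\widehat\Sigma^{1/2}W|$ given the report, where the maximum is over nonempty bins. For $y\in I_j$, let $\mathcal C(y)$ be the set of $t$ such that
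$$
\big|h_j^\top\widehat\theta-\kappa'(t-\widetilde\beta_j)\big|\le\frac{\widehat q}{\sqrt n}+\frac{12}{J\underline\pi}\quad\text{for some }\kappa'>0\text{ with }|\kappa'-\widehat\kappa|\le\widehat r. \tag{13}
$$

**Proof of Corollary 5.6.**

**Step 1. Coverage.** In the Gaussian model, the events
$$
\max_j|h_j^\top(\widehat\theta-\theta)|\le\widehat q/\sqrt n,\qquad|\widehat\kappa-\kappa|\le\widehat r
$$
hold together with probability at least $1-\alpha$. For the ideal sequence, Appendix B.4 lowers this probability by at most $9\epsilon_n$, and (9) fails with probability at most $\epsilon_n$. When all three hold, (13) is satisfied by $t=\beta(y)$ and $\kappa'=\kappa$, for every $y$. Passing to the actual sample costs $\Delta_n(\delta)$.

**Step 2. The critical value.** By (9), (10) and (11), the covariance kernel of $y\mapsto h_{j(y)}^\top\widehat\Sigma^{1/2}W$ converges uniformly in probability to $\kappa^2\Omega$. By (12) and $|\widetilde\beta_j|\le1$, this process has polynomial covering numbers, uniformly in $n$. So does $\kappa\mathcal G$.

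Dudley's bound lets us approximate both suprema, to any fixed accuracy, by maxima over a common net whose size does not grow with $n$. On that net, the covariance matrices differ by $o_p(1)$. Hence the conditional law of the supremum converges in probability to that of $\kappa\sup|\mathcal G|$. The distribution function of a Gaussian seminorm is log-concave, so its $1-\alpha$ quantile is unique. Therefore $\widehat q\to\kappa q_\alpha$ in probability.

**Step 3. The endpoints.** We have $h_j^\top\widehat\theta=\widehat\kappa\{\widehat\beta(y)-\widetilde\beta_j\}$ for $y\in I_j$. For each admissible $\kappa'$, inequality (13) defines an interval whose center differs from $\widehat\beta(y)$ by
$$
|\widehat\kappa/\kappa'-1|\,|\widehat\beta(y)-\widetilde\beta_j|=O_p\big(\sqrt{\log n/n}\big)\,O_p\big((\delta n)^{-1/2}\big)=o_p(n^{-1/2}).
$$
Its half-width is $\{q_\alpha+o_p(1)\}/\sqrt n$, since $J/\sqrt n\to\infty$. Both statements are uniform in $y$ and $\kappa'$. ∎
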